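# Global Convergence of Recursive Identification for HMM's whose Known Sensor Retains More than Two Thirds of the Information

Claude

*Autonomous unpublished manuscript*

**Abstract :** A finite-state Markov chain is observed through a known memoryless sensor, and its transition matrix is sought in a compact convex set of positive matrices which contains the true one. Suppose that one observation retains more than two thirds of the Fisher information about the law of the current state, uniformly over the conditional laws that the model can produce. We prove that the true value is then the only stationary point of the contrast function, whatever the number of states and the mixing time. The recursive maximum likelihood algorithm converges to it almost surely from every initial value, and the Baum–Welch iteration approaches it at an explicit geometric rate, up to a vanishing sampling error. For general convex parameter sets, the constant 2/3 cannot be replaced by any number below 1/2.

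**Keywords :** hidden Markov models, recursive identification, global convergence, missing information, Baum–Welch algorithm

## 1 INTRODUCTION

LeGland and Mével [7] identify the transition matrix of a hidden Markov chain with a known sensor by a stochastic gradient algorithm. Their theorem gives convergence to the set of stationary points of the Kullback–Leibler contrast, under hypotheses on the location of that set and on the mean vector field near the boundary. It leaves open whether the limit is the true value. We answer this question for sufficiently informative sensors and any number of states. The closest earlier results are the following :

- Arapostathis and Marcus [1] analyse a prediction error algorithm for a special sensor. Tadić [11] proves that the recursive maximum likelihood estimate has a single limit, which is some stationary point, on the event that it stays in a compact subset of the parameter domain.
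- The guarantees of Yang, Balakrishnan and Wainwright [12] for the Baum–Welch algorithm are local. So are the linear rates that Dempster, Laird and Rubin [4], and Kunstner, Kumar and Schmidt [6], derive for the EM algorithm from the fraction of missing information.
- Mattila, Rojas, Krishnamurthy and Wahlberg [9] avoid false maxima by applying one Newton step to a moment estimate. Their method covers every positive sensor of full rank, but it does not locate the stationary points of the likelihood.
- For linear systems, false stationary points are excluded by Åström and Söderström [2] for ARMA models, and by Hardt, Ma and Recht [5] for a class of state space models.

Our main result is the inequality

$$\langle \nabla K(\theta),\theta-\alpha\rangle\ \ge\ \Big(3-\frac2u\Big)K(\theta),\qquad \theta\in\Theta, \tag{1}$$

where $K$ is the contrast function, $\alpha$ is the true value, and $u$ is the fraction of information retained by the sensor, in the sense of Assumption F below. For $u>2/3$ this is weak quasi-convexity in the sense of [5]. To our knowledge, it gives the first global convergence theorem for the algorithm of [7] with an arbitrary number of states and an explicit condition on the sensor. It does not come from convexity, which can fail for every $u<1$ (Remark 5.2).

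The proof uses three known ideas. Relative entropy to the target is a Lyapunov function for EM in convex models, see Csiszár and Tusnády [3]. A comparison of $\chi^2$ forms integrates to a comparison of relative entropies, see Makur and Polyanskiy [8]. A channel can be compared with an erasure channel one site at a time, see Polyanskiy and Wu [10]. The new step is Proposition 2.3, which bounds the total error of the smoother by the contrast itself.

We now describe the model. The states $\{X_n, n\ge0\}$ take values in $S=\{1,\dots,N\}$, with $N\ge2$, and the observations $\{Y_n,n\ge1\}$ take values in a finite set $O$. Under $P^\theta$ :

- $\{X_n\}$ is a Markov chain with transition matrix $Q_\theta=(q_\theta^{ij})$, and its initial law $p_0$ does not depend on $\theta$.
- Given the states, the observations are independent, and $Y_n=y$ with probability $b_i^y$ when $X_n=i$. The *sensor* $(b_i^y)$ is known. It may have zero entries, but each symbol can be emitted by some state.

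**Notations.** We write $b^y=(b_1^y,\dots,b_N^y)^*$, $B^y=\operatorname{diag}(b^y)$ and $Y_{s:t}=(Y_s,\dots,Y_t)$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $\mathbf E$ is the expectation under $P^\alpha$.

**Model parametrization.** Let $\Theta_\varepsilon$ be the set of all stochastic matrices with entries at least $\varepsilon$. The following is assumed throughout.

**Assumption A :** The set $\Theta\subset\mathbf R^d$ is compact and convex, and contains $\alpha$. The map $\theta\mapsto Q_\theta$ is affine and one-to-one, and sends $\Theta$ into $\Theta_\varepsilon$ for some $\varepsilon>0$.

The model of [7] is the case where this image is the whole of $\Theta_\varepsilon$.

Under $P^\theta$, the law of a state given that its two neighbours equal $i$ and $j$ is

$$k\longmapsto \frac{q_\theta^{ik}q_\theta^{kj}}{\sum_{k'}q_\theta^{ik'}q_\theta^{k'j}} .$$

Let $\mathcal C$ be the convex hull of these laws, for $i,j\in S$ and $\theta\in\Theta$.

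**Assumption F :** There is $u\in(0,1]$ such that, for all $p\in\mathcal C$ and all $x\in\mathbf R^N$ with $\sum_i x_i=0$,

$$\sum_{y\in O}\frac{\langle b^y,x\rangle^2}{\langle b^y,p\rangle}\ \ge\ u\sum_{i\in S}\frac{x_i^2}{p_i}.$$

The two sums are the Fisher informations about $p$, in the direction $x$, carried by one observation and by the state itself. We set

$$w=1-u,\qquad \tau=3-2/u .$$

Assumption F forces the sensor to have rank $N$, so sensors with fewer symbols than states are not covered.

**Example 1.1 (Missing or ambiguous data)** Suppose that each state emits, with probability at least $u$, a symbol that no other state can emit. The remaining outputs are arbitrary. Keeping only the exclusive symbols in the first sum shows that Assumption F holds for every $\Theta$. Our theorems therefore apply to every positive chain as soon as $u>2/3$.

**Example 1.2 (Symmetric noise)** Let $O=S$ and $b_i^y=(1-\delta)\mathbf 1_{[i=y]}+\delta/N$, with $0<\delta<1$. If all laws in $\mathcal C$ have entries at least $1/(RN)$, then Assumption F holds with

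$$u=\frac{(1-\delta)^2}{1-\delta+\delta R},$$

which exceeds $2/3$ when $\delta\le 1/(2R+4)$. One can always take $R=1/(N\varepsilon^2)$. If all transition probabilities lie in $[m_1/N,m_2/N]$, one can take $R=m_2/m_1^2$, and the admissible noise level does not depend on $N$.

## 2 CONTRAST FUNCTION

We first work with a fixed $\theta\in\Theta$ and a fixed horizon $n\ge2$.

**Notations.** For a finite collection $Z$ of states and observations, $D[Z]$ is the relative entropy of its law under $P^\alpha$ with respect to its law under $P^\theta$. It is finite and nondecreasing in $Z$. We put $D[Z'\mid Z]=D[Z,Z']-D[Z]$, and

$$a_t=D[Y_{1:t}],\qquad c_t=D[Y_{1:t},X_t],\qquad d_t=D[X_t\mid X_{t-1}],\qquad f_t=D[Y_{t+1:n}\mid X_t].$$

Thus $a_0=c_0=f_n=0$. Both measures use the same sensor, so $c_t=D[Y_{1:t-1},X_t]$. Finally, let

$$F_t=u\sum_{s=t}^n w^{s-t}f_s .$$

**Lemma 2.1** *Under Assumption F, if $t\ge1$ and $Z$ contains neither $X_t$ nor $Y_t$, then*

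$$D[Z,Y_t]\ \ge\ u\,D[Z,X_t]+w\,D[Z].$$

PROOF. Given a value of $Z$, let $p$ and $p'$ be the laws of $X_t$ under $P^\alpha$ and $P^\theta$. Conditioning further on $(X_{t-1},X_{t+1})$ shows that both belong to $\mathcal C$. With $x=p-p'$, Taylor's formula gives

$$D(p\|p')=\int_0^1(1-s)\sum_i\frac{x_i^2}{p'_i+sx_i}\,ds .$$

The same formula holds for the two conditional laws of $Y_t$, with $\langle b^y,x\rangle$ and $\langle b^y,p'\rangle$ in place of $x_i$ and $p'_i$. Since $p'+sx\in\mathcal C$, Assumption F applies under the integral. Averaging over $Z$, we obtain $D[Y_t\mid Z]\ge u\,D[X_t\mid Z]$, which is the claim. □

**Lemma 2.2** *Under Assumption F, for $1\le t\le n$,*

$$c_t-a_t\le \frac wu\,(a_t-a_{t-1}), \tag{2}$$

$$a_n\ge u\,c_t+w\,a_{t-1}+F_t, \tag{3}$$

$$f_{t-1}\ge u\,d_t+F_t. \tag{4}$$

*Moreover*

$$\sum_{t=1}^nF_t\ \ge\ \sum_{t=1}^nf_t-\frac wu\,a_n. \tag{5}$$

PROOF. Lemma 2.1 with $Z=Y_{1:t-1}$ reads $a_t\ge uc_t+wa_{t-1}$, which is (2).

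Let $U$ be a collection of variables with time indices less than $t$, and let $t\le s\le n$. Apply Lemma 2.1 at time $s$ with $Z=(U,Y_{s+1:n})$. By the Markov property,

$$D[U,Y_{s:n}]\ \ge\ u\,\big(D[U,X_s]+f_s\big)+w\,D[U,Y_{s+1:n}].$$

Iterate from $s=t$ to $s=n$, and use $D[U,X_s]\ge D[U]$ for $s>t$. The coefficients of $D[U]$ add up to $\sum_{m=1}^{n-t}uw^m+w^{n-t+1}=w$, hence

$$D[U,Y_{t:n}]\ \ge\ u\,D[U,X_t]+w\,D[U]+F_t .$$

The choice $U=Y_{1:t-1}$ gives (3). The choice $U=X_{t-1}$ gives (4), after subtracting $D[X_{t-1}]$ from both sides.

Finally,

$$\sum_{t=1}^nF_t=\sum_{s=1}^n(1-w^s)f_s=\sum_{s=1}^nf_s-\frac wu F_1,$$

and $F_1\le a_n$ by (3). This proves (5). □

We now introduce the true, the smoothed and the expected smoothed frequencies of transitions :

$$\mu_n(i,j)=\frac1n\sum_{t=1}^nP^\alpha[X_{t-1}=i,X_t=j],$$

$$\widetilde\mu_n^\theta(i,j)=\frac1n\sum_{t=1}^nP^\theta[X_{t-1}=i,X_t=j\mid Y_{1:n}],\qquad \widehat\mu_n^\theta=\mathbf E\,\widetilde\mu_n^\theta .$$

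The contrasts for the observations and for the complete data are

$$K_n(\theta)=\frac{a_n}n,\qquad J_n(\theta)=\frac1n\sum_{t=1}^nd_t=\sum_{i,j}\mu_n(i,j)\log\frac{q_\alpha^{ij}}{q_\theta^{ij}} .$$

**Proposition 2.3** *Under Assumption F,*

$$D(\mu_n\|\widehat\mu_n^\theta)\ \le\ J_n(\theta)-\tau K_n(\theta), \tag{6}$$

$$K_n(\theta)\ \ge\ u^2\big(J_n(\theta)-d_1/n\big). \tag{7}$$

PROOF. By the Markov property, the error of the smoother on the $t$-th transition is

$$e_t=D[X_{t-1},X_t\mid Y_{1:n}]=c_{t-1}+d_t+f_t-a_n .$$

We have $\mu_n=\mathbf E\,\widetilde\mu_n^\alpha$, so joint convexity of relative entropy gives $D(\mu_n\|\widehat\mu_n^\theta)\le\frac1n\sum_te_t$. Using (3), and then (5),

$$\begin{aligned}
\sum_{t=1}^n(d_t-e_t)&=\sum_{t=1}^n(a_n-c_{t-1}-f_t)\\
&\ge\sum_{t=1}^n(uc_t+wa_{t-1}-c_{t-1})-\frac wu\,a_n\\
&=uc_n-w\sum_{t=1}^{n-1}(c_t-a_t)-\frac wu\,a_n .
\end{aligned}$$

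By (2), the last sum is at most $(w/u)\,a_{n-1}\le(w/u)\,a_n$. Also $c_n\ge a_n$. Therefore

$$\sum_{t=1}^n(d_t-e_t)\ \ge\ \frac{u^2-w^2-w}{u}\,a_n=\tau a_n,$$

which proves (6).

Next, add the inequality $a_n\ge F_1$ to the inequalities (4) for $t=2,\dots,n$, and use (5). The terms $f_t$ cancel, leaving $(1+w/u)\,a_n\ge u\sum_{t\ge2}d_t$. This is (7). □

To let $n\to\infty$ we need the forgetting of the filter and of its derivative. This is classical, see [1, 7]. We include a proof because our sensors may have zero entries.

Let $\mathcal Q$ be the set of all $N\times N$ matrices, stochastic or not, with entries in $[\varepsilon,1]$. For $Q\in\mathcal Q$ and $p\in[\varepsilon,1]^N$, put

$$\varphi(Q,y,p)=\frac{Q^*B^yp}{\langle b^y,p\rangle}\in[\varepsilon,1]^N .$$

A *run* driven by matrices $Q_n\in\mathcal Q$ is a solution of

$$p_{n+1}=\varphi(Q_n,Y_n,p_n),\qquad \zeta_{n+1}=\partial_p\varphi\;\zeta_n+\partial_Q\varphi, \tag{8}$$

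where the derivatives are evaluated at $(Q_n,Y_n,p_n)$. Its output is

$$G_n=\big(\log\langle b^{Y_n},p_n\rangle,\ H_n\big),\qquad H_n=\frac{\zeta_n^*\,b^{Y_n}}{\langle b^{Y_n},p_n\rangle}.$$

The *standard run* has $Q_n\equiv Q$, $p_1=Q^*p_0$ and $\zeta_1=\partial_Qp_1$. For this run, $G_1+\dots+G_n=(\log L_n(Q),\nabla\log L_n(Q))$, where

$$L_n(Q)=\sum_{x_0,\dots,x_n}p_0^{x_0}\prod_{t=1}^nq^{x_{t-1}x_t}\,b_{x_t}^{Y_t}$$

is the likelihood. Differentiating this polynomial gives Fisher's identity

$$\widetilde\mu_n^\theta(i,j)=\frac{q_\theta^{ij}}n\,\frac{\partial\log L_n}{\partial q^{ij}}(Q_\theta). \tag{9}$$

**Lemma 2.4** *There is a bounded set $\mathcal U$, invariant under (8), which contains the standard initial conditions and all pairs $(p,0)$ with $p\in[\varepsilon,1]^N$. There are $C<\infty$ and $\rho\in(0,1)$ such that any two runs, started in $\mathcal U$ at time $k$ and fed with the same observations, satisfy for $n\ge k$*

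$$|G_n|\le C,\qquad |G_n-G_n'|\le C\rho^{n-k}+C\max_{k\le s<n}|Q_s-Q_s'| .$$

PROOF. Use the coordinates $z=\log p$, which range over a compact convex set, and $\xi=\operatorname{diag}(p)^{-1}\zeta$. Then (8) becomes

$$z_{n+1}=\psi(Q_n,Y_n,z_n),\qquad \xi_{n+1}=\partial_z\psi\;\xi_n+\partial_Q\psi,$$

with $\psi$ smooth. Let $\nu$ be the probability vector proportional to $B^yp$. Row $j$ of $\partial_z\psi$ is $\nu^{(j)}-\nu$, where

$$\nu^{(j)}_i=\frac{\nu_iq^{ij}}{\sum_k\nu_kq^{kj}}\ge\varepsilon\nu_i .$$

Hence $\partial_z\psi$ has norm at most $1-\varepsilon$ for the norm $\max(\|x\|_\infty,\ \max_ix_i-\min_ix_i)$, which we also use on each column of $\xi$. Every large enough ball is then invariant for $\xi$, and such a ball defines $\mathcal U$. For two runs,

$$\begin{aligned}
|z_{s+1}-z'_{s+1}|&\le(1-\varepsilon)|z_s-z_s'|+C|Q_s-Q_s'|,\\
|\xi_{s+1}-\xi'_{s+1}|&\le(1-\varepsilon)|\xi_s-\xi_s'|+C|z_s-z_s'|+C|Q_s-Q_s'| .
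\end{aligned}$$

The output is a bounded Lipschitz function of $(z,\xi)$, so the result follows with any $\rho\in(1-\varepsilon,1)$. □

Let $\mathcal F_k$ be generated by the states and observations up to time $k$. From now on, $C$ and $\rho<1$ may increase from line to line.

**Proposition 2.5** *There is a $C^1$ function $\ell$ on $\mathcal Q$ such that, with $\overline G=(\ell,\nabla\ell)$ :*

*(i) If a run starts in $\mathcal U$ at time $k$ and is driven by a constant matrix $Q$, and if $Q$ and the starting point are $\mathcal F_{k-1}$-measurable, then*

$$|\mathbf E[G_n\mid\mathcal F_{k-1}]-\overline G(Q)|\le C\rho^{n-k}.$$

*(ii) $P^\alpha$-a.s., $\frac1n(\log L_n,\nabla\log L_n)\to\overline G$ uniformly on $\mathcal Q$.*

PROOF. Let $G_n^m(Q)$ be the output of the run restarted at time $n-m$ from a fixed point of $\mathcal U$. It is a function of $Y_{n-m:n}$, and it lies within $C\rho^m$ of $G_n$ by Lemma 2.4. Its stationary expectation therefore converges as $m\to\infty$, uniformly and at a geometric rate, to a Lipschitz function $\overline G(Q)$.

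Given $\mathcal F_{k-1}$, the law of $X_{n-m}$ is within $2(1-\varepsilon)^{n-m-k}$ of the stationary law. Taking $m=\lfloor(n-k)/2\rfloor$ proves (i).

The law of large numbers for finite Markov chains, applied to $G_n^m$, proves (ii) for each $Q$. Lemma 2.4 and a finite net in $\mathcal Q$ make the convergence uniform. Uniform convergence of the gradients shows that the second component of $\overline G$ is the gradient of the first. □

The *contrast function* is

$$K(\theta)=\ell(Q_\alpha)-\ell(Q_\theta).$$

By Proposition 2.5 and (9), $K_n\to K$ and $\nabla K_n\to\nabla K$. Moreover $\widehat\mu_n^\theta$ and, almost surely, $\widetilde\mu_n^\theta$ converge uniformly on $\Theta$ to the same limit $\widehat\mu^\theta$. We also have $\mu_n\to\mu$ and $J_n\to J$, where $\mu(i,j)=\pi^iq_\alpha^{ij}$ and $\pi$ is the stationary law of $Q_\alpha$. Since $\pi^i\ge\varepsilon$, Pinsker's inequality provides $c>0$ such that

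$$c\,|\theta-\alpha|^2\ \le\ J(\theta)=\sum_{i,j}\mu(i,j)\log\frac{q_\alpha^{ij}}{q_\theta^{ij}}\ \le\ \log\frac1\varepsilon . \tag{10}$$

We call $\theta$ a *stationary point* of $K$ if $\langle\nabla K(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. This includes the zeros of the gradient, and the local minima on the boundary of $\Theta$.

**Theorem 2.6** *Under Assumptions A and F, inequality (1) holds, and for all $\theta\in\Theta$*

$$K(\theta)\ge u^2J(\theta),\qquad D(\mu\|\widehat\mu^\theta)\le J(\theta)-\tau K(\theta). \tag{11}$$

*If $u>2/3$, then $\alpha$ is the only stationary point of $K$, and $K$ is strictly decreasing along every segment in $\Theta$ that ends at $\alpha$.*

PROOF. By (9), and since $Q_\theta$ is affine in $\theta$,

$$\langle\nabla K_n(\theta),\theta-\alpha\rangle=\sum_{i,j}\widehat\mu_n^\theta(i,j)\frac{q_\alpha^{ij}}{q_\theta^{ij}}-1=\sum_{i,j}\mu_n(i,j)\,(x_{ij}-1),$$

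where

$$x_{ij}=\frac{\widehat\mu_n^\theta(i,j)\,q_\alpha^{ij}}{\mu_n(i,j)\,q_\theta^{ij}} .$$

Since $x-1\ge\log x$, the right-hand side is at least $J_n(\theta)-D(\mu_n\|\widehat\mu_n^\theta)$. By (6), this is at least $\tau K_n(\theta)$. Letting $n\to\infty$ gives (1).

The inequalities (11) are the limits of (7) and (6), by lower semicontinuity of relative entropy. If $u>2/3$, then (1), (10) and (11) give

$$\langle\nabla K(\theta),\theta-\alpha\rangle\ \ge\ u(3u-2)\,c\,|\theta-\alpha|^2, \tag{12}$$

which is positive for $\theta\ne\alpha$. The last assertions follow. □

## 3 MAXIMUM LIKELIHOOD ESTIMATE

The consistency theorem of [7] concerns a global maximizer of the likelihood. We now show that the usual iteration, from any initial value, is consistent as well.

Given $Y_{1:n}$, a *Baum–Welch step* replaces $\theta$ by any

$$\theta^+\in\operatorname*{argmax}_{\theta'\in\Theta}\ \sum_{i,j}\widetilde\mu_n^\theta(i,j)\log q_{\theta'}^{ij} .$$

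**Theorem 3.1** *Suppose that Assumptions A and F hold with $u>2/3$, and let*

$$\kappa=(1-u)(1+3u)<1 .$$

*There are random variables $\eta_n$, tending to $0$ $P^\alpha$-a.s., such that every sequence $\theta_0,\theta_1,\dots$ of Baum–Welch steps on $Y_{1:n}$ satisfies, for all $k\ge0$,*

$$J(\theta_k)\ \le\ \kappa^kJ(\theta_0)+\frac{\eta_n}{1-\kappa} .$$

*Moreover, every sequence of stationary points of $\theta\mapsto-\log L_n(Q_\theta)$ on $\Theta$ converges $P^\alpha$-a.s. to $\alpha$.*

**Remark 3.2** The factor $\kappa$ depends on $u$ alone. In Example 1.1, at most $\log\big(\Delta^{-1}\log(1/\varepsilon)\big)/\log(1/\kappa)$ steps, rounded up, bring the first term below a given $\Delta<\log(1/\varepsilon)$. The error $\eta_n$ does depend on the model.

PROOF. By (10) and (11), $D(\mu\|\widehat\mu^\theta)\le\log(1/\varepsilon)$. Since $\mu(i,j)\ge\varepsilon^2$, the entries of $\widehat\mu^\theta$ are bounded away from zero, uniformly in $\theta$. Hence

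$$\eta_n=\sup_{\theta\in\Theta}\big|D(\mu\|\widetilde\mu_n^\theta)-D(\mu\|\widehat\mu^\theta)\big|\longrightarrow0,\qquad P^\alpha\text{-a.s.}$$

There is nothing to prove when $\eta_n=\infty$, so suppose that $\eta_n$ is finite. The optimality condition for $\theta^+$, in the direction of $\alpha$, is

$$\sum_{i,j}\widetilde\mu_n^\theta(i,j)\,\frac{q_\alpha^{ij}}{q_{\theta^+}^{ij}}\le1 .$$

Using $\log x\le x-1$, we get

$$J(\theta^+)=D(\mu\|\widetilde\mu_n^\theta)+\sum_{i,j}\mu(i,j)\log\frac{\widetilde\mu_n^\theta(i,j)\,q_\alpha^{ij}}{\mu(i,j)\,q_{\theta^+}^{ij}}\ \le\ D(\mu\|\widetilde\mu_n^\theta).$$

By (11), it follows that

$$J(\theta^+)\le(1-\tau u^2)J(\theta)+\eta_n=\kappa J(\theta)+\eta_n,$$

and the first assertion is obtained by iteration.

The function maximized in a Baum–Welch step is concave. By (9), its gradient at $\theta'=\theta$ equals that of $\frac1n\log L_n(Q_\theta)$. At a stationary point we may therefore take $\theta^+=\theta$. This gives $J(\theta)\le\eta_n/(1-\kappa)$, and (10) concludes the proof. □

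## 4 RECURSIVE IDENTIFICATION ALGORITHM

Let $A$ be the linear part of the map $\theta\mapsto Q_\theta$, let $\Pi_\Theta$ be the Euclidean projection on $\Theta$, and let $\gamma>0$. The algorithm is

$$\widehat\theta_{n+1}=\Pi_\Theta\Big(\widehat\theta_n+\frac\gamma{n+1}\,A^*\widehat H_n\Big). \tag{13}$$

Here $\widehat H_n$ is the gradient output of the run (8) driven by $Q_n=Q_{\widehat\theta_{n+1}}$. The run starts from $\widehat\zeta_1=0$ and from any probability vector $\widehat p_1$ with entries at least $\varepsilon$. With $\gamma=1$, and with the off-diagonal entries of a matrix in $\Theta_\varepsilon$ as parameters, this is the algorithm of [7].

**Theorem 4.1** *Suppose that Assumptions A and F hold with $u>2/3$. For every $\widehat\theta_1\in\Theta$ and every $\gamma>0$, the sequence $\{\widehat\theta_n\}$ converges $P^\alpha$-a.s. to $\alpha$. Moreover, with $\lambda=u(3u-2)\,c$ and $c$ as in (10),*

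$$\mathbf E\,|\widehat\theta_n-\alpha|^2=O(n^{-\beta})\qquad\text{for every }\ 0<\beta<\min(1,2\gamma\lambda).$$

**Remark 4.2** Nothing is assumed about the stationary points or about the mean vector field near the boundary, and $\alpha$ may lie on the boundary of $\Theta$.

PROOF. Let $v_n=\mathbf E|\widehat\theta_n-\alpha|^2$. By Lemma 2.4 the outputs $\widehat H_n$ are bounded, so $|\widehat\theta_{n+1}-\widehat\theta_n|\le C/n$. Projection on $\Theta$ does not increase the distance to $\alpha$, hence

$$v_{n+1}\le v_n+\frac{2\gamma}{n+1}\,\mathbf E\langle A^*\widehat H_n,\widehat\theta_n-\alpha\rangle+\frac C{n^2}. \tag{14}$$

Put $m=\lceil\log n/\log(1/\rho)\rceil$ and $k=n-m$, and take $n$ so large that $k\ge n/2$. The variables $\widehat\theta_k$, $\widehat p_k$ and $\widehat\zeta_k$ are $\mathcal F_{k-1}$-measurable. Let $H_n'$ be the gradient output of the run which starts from $(\widehat p_k,\widehat\zeta_k)$ at time $k$ and keeps the matrix $Q_{\widehat\theta_k}$.

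Between times $k$ and $n$, the estimate moves by at most $Cm/n$. Lemma 2.4 and Proposition 2.5 (i) therefore give

$$|\widehat H_n-H_n'|\le C\,\frac{\log n}n,\qquad \big|\mathbf E[A^*H_n'\mid\mathcal F_{k-1}]+\nabla K(\widehat\theta_k)\big|\le\frac Cn .$$

Together with (12), these bounds yield

$$\mathbf E\langle A^*\widehat H_n,\widehat\theta_n-\alpha\rangle\ \le\ -\lambda v_k+C\,\frac{\log n}n\ \le\ -\lambda v_n+C\,\frac{\log n}n .$$

Thus (14) becomes

$$v_{n+1}\le\Big(1-\frac{2\gamma\lambda}{n+1}\Big)v_n+C\,\frac{\log n}{n^2}.$$

Since $(n+1)^{-\beta}\ge n^{-\beta}(1-\beta/n)$, induction from a large enough index shows that $v_n\le C_\beta n^{-\beta}$.

Finally, let $n_j=\lceil j^{2/\beta}\rceil$. Then $\sum_jv_{n_j}<\infty$, so $\widehat\theta_{n_j}\to\alpha$ a.s. Between $n_j$ and $n_{j+1}$ the estimate moves by at most $C(n_{j+1}-n_j)/n_j$, which tends to zero. □

## 5 COUNTEREXAMPLES

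Our first example shows that the constant $2/3$ in Theorem 2.6 cannot be lowered below $1/2$. We do not know the best constant in the interval $[1/2,2/3]$.

**Proposition 5.1** *Let $0<u<1/2$ and $N=3$. Let the sensor show the state with probability $u$, and a blank otherwise. There is a one-dimensional model, satisfying Assumptions A and F with this $u$, in which $K$ has a local minimum different from $\alpha$.*

PROOF. Take $\Theta=[0,1]$, $\alpha=0$, and small numbers $h,\eta>0$. Set

$$R_\theta=\begin{pmatrix}1-\theta h&\theta h&0\\ \theta&0&1-\theta\\0&0&1\end{pmatrix},\qquad Q_\theta=(1-\eta)R_\theta+\eta\begin{pmatrix}1\\1\\1\end{pmatrix}(1-2\eta,\ \eta,\ \eta).$$

Assumption F holds by Example 1.1. Two consecutive visible states at distance $m$ occur with frequency $u^2w^{m-1}$, so

$$K(\theta)=u^2\sum_{m\ge1}w^{m-1}\sum_{i,j}\pi^i\,(Q_0^m)_{ij}\log\frac{(Q_0^m)_{ij}}{(Q_\theta^m)_{ij}} .$$

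Under $Q_0$, a chain started at $1$ is at $2$ with probability $\eta^2$ at each later time. By induction, it is at $3$ with probability at most $2\eta$. The same bounds hold for $\pi$. All entries of $Q_\theta^m$ are at least $\eta^2$, so the terms with $(i,j)\ne(1,1)$ contribute $O(\eta\log(1/\eta))$. Also $(Q_\theta^m)_{11}\ge(1-\eta)^m(1-h)^m$. By dominated convergence,

$$\lim_{\eta\to0}K(\theta)=-u^2\sum_{m\ge1}w^{m-1}\log(R_\theta^m)_{11}.$$

Counting the paths with a single jump from $1$ to $2$ gives

$$(R_\theta^m)_{11}=1-\theta h\,\big(1+(m-1)(1-\theta)\big)+O(h^2).$$

Since $-\log(R_\theta^m)_{11}\le2mh$ for $h\le1/2$, dominated convergence applies again, and

$$\lim_{h\to0}\ \lim_{\eta\to0}\ \frac{K(\theta)}h=\theta-w\theta^2. \tag{15}$$

As $w>1/2$, this function is larger at $\theta_0=1/(2w)<1$ than at $1$. For suitable $h$ and $\eta$ we therefore have $K(\theta_0)>K(1)$. Any minimizer of $K$ on $[\theta_0,1]$ is then a local minimum on $\Theta$. □

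**Remark 5.2** Formula (15) holds for every $u\in(0,1)$, and its right-hand side is strictly concave. So $K$ can fail to be convex however close $u$ is to $1$.

In Example 1.2, the admissible noise level depends on $\varepsilon$, whereas no such dependence appears in Example 1.1. Our second example shows that this difference is real. It uses the full parameter set of [7].

**Proposition 5.3** *Let $N=7$, and take the sensor of Example 1.2. For every small enough $\delta>0$, there are $\varepsilon$ of order $\delta^8$ and $\alpha\in\Theta_\varepsilon$ such that $K$ has a local minimum on $\Theta_\varepsilon$ different from $\alpha$.*

PROOF. Identify $S$ with $\mathbf Z/7\mathbf Z$, and let $\sigma$ exchange $0$ and $1$. Let $q_\alpha^{i,i+1}=1-6\varepsilon$, all other entries being $\varepsilon$. Define $\theta_0$ by $q_{\theta_0}^{\sigma(i)\sigma(j)}=q_\alpha^{ij}$, and put

$$r(\theta)=\max_i\big(1-q_\theta^{\sigma(i)\sigma(i+1)}\big).$$

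Let $\omega=\delta/(7-6\delta)$ be the ratio of the two values taken by $b_i^y$. Take $\delta$ so small that $7^5\omega^{1/3}\le2^{-7}$, and set

$$C_1=64\,\omega^{-4/3},\qquad r=(1032\,C_1)^{-3},\qquad\varepsilon=r^2 .$$

Then $\varepsilon$ is of order $\delta^8$, and $r(\theta_0)<r<r(\alpha)$. It suffices to show that $\ell(Q_\theta)<\ell(Q_{\theta_0})$ whenever $r(\theta)=r$. Indeed, a minimizer of $K$ on $\{r(\theta)\le r\}$ then satisfies $r(\theta)<r$, and is the required local minimum.

Let $\ell_0$ be the stationary expectation of $\log b_{\sigma(X_t)}^{Y_t}$. Keeping only the path $\{\sigma(X_t)\}$ in the likelihood gives

$$\ell(Q_{\theta_0})\ge\ell_0+(1-6\varepsilon)\log(1-6\varepsilon)+6\varepsilon\log\varepsilon. \tag{16}$$

Now suppose that $r(\theta)=r$. Cut the time axis at the instants where $X_t\ne X_{t-1}+1$, and bound the transition probabilities across the cuts by $1$. Then $L_n(Q_\theta)/\prod_tb_{\sigma(X_t)}^{Y_t}$ is at most the product, over the resulting intervals $I$, of

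$$W_I=\sum_{(x_t)_{t\in I}}\ \prod_{t-1,\,t\in I}q_\theta^{x_{t-1}x_t}\ \prod_{t\in I}\frac{b_{x_t}^{Y_t}}{b_{\sigma(X_t)}^{Y_t}} .$$

We bound $\mathbf E[W_I^{2/3}\mid X]$ by the sum of the $2/3$-moments of the individual terms, which we call their weights. Write $x_t=\sigma(X_t+s_t)$, and split each path into maximal stretches on which the offset $s_t$ is constant. Put $z=(1-r)^{-1/21}$, so that $1+r/21\le z\le4/3$. The weight of a path factorizes, with the following bounds.

- A change of offset has weight at most $r^{2/3}$.
- At offset $0$, any seven consecutive transitions have weight at most $(1-r)^{2/3}$. A stretch of $m$ instants thus has weight at most $2z^{-2m}$.
- At a nonzero offset, the ratio $b_{x_t}^{Y_t}/b_{\sigma(X_t)}^{Y_t}$ has $2/3$-moment at most $\omega^{2/3}+\omega^{1/3}+5\omega\le7\omega^{1/3}$ if $X_t\notin\{0,1\}$, and at most $\omega^{-2/3}$ otherwise. Seven consecutive instants have weight at most $7^5\omega^{1/3}\le2^{-7}$. A stretch of $m$ instants thus has weight at most $C_12^{-m}$.

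Multiply the last two bounds by $z^m$, and sum over $m\ge1$ and over the offsets. The total is at most $g_0=42/r$ for offset $0$, and at most $g_1=12\,C_1$ for the six others.

A path is either a single stretch at offset $0$, or an optional such stretch followed by $k\ge1$ blocks. Each block is a stretch at a nonzero offset, optionally followed by a stretch at offset $0$. We have $1+g_0r^{2/3}\le43\,r^{-1/3}$ and $43\,g_1r^{1/3}=1/2$. Hence

$$z^{|I|}\,\mathbf E[W_I^{2/3}\mid X]\ \le\ g_0+\frac{1+g_0r^{2/3}}{r^{2/3}}\sum_{k\ge1}\big[g_1r^{2/3}(1+g_0r^{2/3})\big]^k\ \le\ \frac{85}r .$$

By Jensen's inequality,

$$\mathbf E[\log W_I\mid X]\le\frac32\log\frac{85}r-\frac{r\,|I|}{14}.$$

The cuts have frequency $6\varepsilon$, so

$$\ell(Q_\theta)\le\ell_0-\frac r{14}+9\varepsilon\log\frac{85}r .$$

Since $\varepsilon=r^2$, this is smaller than the right-hand side of (16) when $\delta$ is small enough. □
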